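# Molecule Counting and Swimming Power Set an Exact Limit on Chemotaxis in Shallow Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** A swimming cell learns the direction of a chemical gradient by counting molecules, and loses it through rotational diffusion. We ask how well such a cell can navigate if it may steer, tumble, reverse, change speed, and compute with unlimited memory. We assume Poisson molecule arrivals, isotropic rotational diffusion, no translational noise, bounded speed, and a slowly varying landscape in two or three dimensions. We prove that every strategy then yields Keller–Segel dynamics on large scales, with a chemotactic coefficient $\chi$ and a diffusivity $D$ that obey
$$\chi^2\le 2r\tau\,D\,(1-D/D_0)\,(D+\ell^2/\tau).$$
Here $r$ is the arrival rate, $\tau$ the rotational relaxation time, $\ell$ the sensor size, and $D_0$ the diffusivity of straight swimming at the same mean-square speed. Conversely, an explicit protocol approaches every set of coefficients that this inequality allows, provided its peak speed may be large. We obtain the greatest drift attainable at a given swimming power, the crossover from temporal to spatial sensing, and a limit on accumulation near a source. For a point sensor that counts many molecules, a constant-speed strategy reaches more than half of the greatest drift.

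---

A cell climbing a chemical gradient must learn which way to swim as quickly as rotational diffusion makes it forget. Chemotaxis has therefore become a central example of information-limited control [1–5]. Leighton *et al.* [1] recently bounded the information rate of a feedback controller from below by the entropy rate of the uncontrolled dynamics, and obtained from this a velocity–information frontier for navigation. That frontier treats the information rate as a given budget. A real cell is given a flux of molecules and a supply of power, and the information it obtains depends on how it swims.

The limits imposed by molecule counting have been studied since Berg and Purcell [6]. They are known for estimating a gradient when the motion of the sensor is prescribed [7–9]. Behavior has been optimized within particular classes, chiefly run-and-tumble [10–12]. Closest to the present work, Mattingly *et al.* [13] computed the information that molecule arrivals make available to a cell with the swimming statistics of *E. coli*, and related it to drift. To our knowledge, no previous result gives the best performance over all strategies. The obstacle is that each movement both exploits the current estimate and determines the next measurement, which makes this a problem of dual control [14].

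Populations of swimmers are usually described by the Keller–Segel equation [15], whose coefficients have been derived from many specific models of sensing and turning [11,16,17]. These derivations do not say which coefficients are physically possible.

In this Letter, we answer that question for shallow gradients. Every strategy produces a Keller–Segel equation, and a single inequality describes exactly which coefficients can be approached. We construct a protocol that approaches the boundary of this region, and apply the result to gradient climbing, spatial sensing, constant-speed swimming, and accumulation.

*Physical Limit for Chemotaxis.—* Consider a swimmer at position $\mathbf X_t\in\mathbb R^d$, with $d=2$ or $3$. It carries a frame $R_t\in SO(d)$ that undergoes isotropic rotational diffusion with coefficient $D_r$. Directions decorrelate over the time $\tau=1/[(d-1)D_r]$. The swimmer does not observe $R_t$. It chooses a velocity $\mathbf u_t$ in this frame and moves as
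$$\dot{\mathbf X}_t=R_t\mathbf u_t .\tag{1}$$

Molecules arrive as a point process $N(\mathrm dt,\mathrm d\mathbf y)$, where $\mathbf y$ labels the receptor that is hit. Its intensity is
$$r\big(\epsilon[\mathbf X_t+R_t\mathbf y]\big)\,\mu(\mathrm d\mathbf y)\,\mathrm dt .\tag{2}$$
The landscape $r$ lies between two positive constants and has bounded first and second derivatives. The parameter $\epsilon\to0$ makes its gradients shallow. The receptor distribution $\mu$ is a rotation-invariant probability measure with bounded support, and $\int|\mathbf y|^2\mathrm d\mu=d\ell^2$. A point sensor has $\ell=0$.

A *strategy* is any rule that computes $\mathbf u_t$ from the earlier arrivals and a private random seed, subject to some speed cap $|\mathbf u_t|\le U$. Steering, reversing, and stopping are all changes of $\mathbf u_t$. A tumble is a turn drawn from the seed. Noisy biochemistry and limited memory only restrict this class. At low Reynolds number, the power spent on propulsion is proportional to the mean of $|\mathbf u|^2$.

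Two vectors summarize the history:
$$\mathbf c_t=\int_0^t e^{-(t-t')/\tau}\mathbf u_{t'}\,\mathrm dt',\qquad 
\mathbf M_t=\int_0^t\!\!\int e^{-(t-t')/\tau}(\mathbf c_{t'}+\mathbf y)\,\tilde N(\mathrm dt',\mathrm d\mathbf y).\tag{3}$$
Here $\tilde N$ is $N$ minus the intensity (2). The vector $\mathbf c$ is the part of the past displacement whose direction is still known. The vector $\mathbf M$ is the accumulated evidence about the gradient. We do not assume that the swimmer computes either one.

We observe the swimmer on the scales $\mathbf x=\epsilon\mathbf X$ and $s=\epsilon^2t$, starting from a fixed law $\rho_0(\mathrm d\mathbf x)$. Angle brackets denote the limiting average over swimmers found at $(s,\mathbf x)$, defined precisely in End Matter. Set
$$D=\frac{\langle\mathbf u\cdot\mathbf c\rangle}{d},\qquad 
\chi=\frac{\langle\mathbf u\cdot\mathbf M\rangle}{d},\qquad 
V^2=\langle|\mathbf u|^2\rangle,\qquad D_0=\frac{V^2\tau}{d}.\tag{4}$$

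**Theorem 1.** *Take any sequence $\epsilon\to0$ and any strategies with a common speed cap. The strategies may depend on $\epsilon$ and on the landscape. Along a subsequence, the averages (4) exist, and the law of $\mathbf x$ converges at every time $s$ to a weak solution of*
$$\partial_s\rho=-\nabla\cdot(\chi\rho\,\nabla\ln r)+\nabla^2(D\rho).\tag{5}$$
*In two dimensions the drift may contain an additional term $\chi_\perp J\nabla\ln r$, where $J$ is a quarter turn. Almost everywhere with respect to $\rho\,\mathrm ds$, we have $0\le D\le D_0$ and*
$$\boxed{\;\chi^2\le 2r\tau\,D\left(1-\frac{D}{D_0}\right)\left(D+\frac{\ell^2}{\tau}\right),\;}\tag{6}$$
*with $\chi=0$ wherever $D_0=0$.*

The proof is in End Matter. It expands the likelihood of the arrivals over a window of logarithmic length, with errors that are uniform over strategies. This extends the linear-response calculations of Refs. [11,17] to arbitrary behavior. Three balance laws then fix the Gram matrix of $\mathbf u$, $\mathbf c$, and $\mathbf M$, and Eq. (6) says that its determinant is nonnegative. Bounding a response by the variance of a score also underlies the fluctuation–response inequality [18]. Here the variance of the score is itself set by the diffusivity of the swimmer.

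Equation (6) can be read in terms of information, although the proofs do not use this reading. Let $g$ be the logarithmic gradient of the arrival rate. To first order in $g$, the arrivals tilt the distribution of the gradient direction $\mathbf n$ by a factor $1+g\,\mathbf M\cdot\mathbf n$. The passive entropy rate [1] of this distribution is, to leading order,
$$\dot S=\frac{g^2\langle|\mathbf M|^2\rangle}{d\tau}=\tfrac12 rg^2(D\tau+\ell^2).$$
In terms of the drift $v=\chi g$, the bound becomes
$$v^2\le 4\,\frac{D}{D_0}\left(1-\frac{D}{D_0}\right)D_0\dot S .\tag{7}$$

For $d=2$ and $D=D_0/2$, this is the low-information frontier $v/V=\sqrt{\dot S/2D_r}$ of Ref. [1]. Equation (7) adds two facts. The supply of information grows with $D$, so a point sensor can learn only by dispersing. Its conversion into drift fails as $D\to D_0$, because the swimmer then never changes course.

*Optimal Swimming Protocols.—* Can the bound be reached? The Gram determinant vanishes when the velocity is a linear combination of $\mathbf c$ and $\mathbf M$. For a target on the boundary of the region (6), with $0<D<D_0$, the combination is
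$$\tau\,\mathbf u_t=\left(2-\frac{D_0}{D}\right)\mathbf c_t+\frac{2(D_0-D)}{\chi}\,\mathbf M_t .\tag{8}$$
This is a linear feedback law with multiplicative noise, so its second moments obey closed equations [19]. To implement it, the swimmer needs a speed cap and an estimate of the local arrival rate. SI Sec. II supplies both.

**Theorem 2.** *Let $\chi_*(r)$, $D_*(r)$, and $V_*^2(r)$ be continuous on an interval $[r_-,r_+]\subset(0,\infty)$ and satisfy the constraints of Theorem 1 there. For every $\delta>0$, there is one strategy with a finite speed cap, independent of $\epsilon$ and of the landscape, with the following property. In every landscape with values in $[r_-,r_+]$, each limit in Theorem 1 has $\chi_\perp=0$, and its coefficients $\chi$, $D$, and $V^2$ lie within $\delta$ of their targets almost everywhere.*

The speed cap in this construction depends on $\delta$ and can be much larger than $V$. With that freedom, Theorems 1 and 2 identify the closure of the set of realizable coefficients.

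*Climbing a Gradient with a Point Sensor.—* For $\ell=0$, the right side of Eq. (6) is largest at $D=2D_0/3$. The greatest chemotactic coefficient at a given mean-square speed is therefore
$$\chi_T=\sqrt{\tfrac{8}{27}\,r\tau}\;D_0 .\tag{9}$$
In three dimensions, the corresponding drift is
$$v_{\max}=\frac{g\,V^2\sqrt r}{9\sqrt3\,D_r^{3/2}} .\tag{10}$$

This limit is linear in the swimming power, because swimming faster both enlarges the signal and amplifies the response to it. It holds at any $r\tau$, including when less than one molecule arrives per relaxation time.

The protocol (8) becomes $\tau\mathbf u=\mathbf c/2+\sqrt{3/(2r\tau)}\,\mathbf M$. If $\mathbf c$ and $\mathbf M$ start along one body axis, they remain on it. The optimum thus requires no steering: it consists of forward and backward swimming at a variable speed. Run-Reverse was shown to be optimal at a fixed small information rate in Refs. [1,3]. We find that reversals still suffice when the sensor is physical, provided that the speed is also modulated. Some marine bacteria that reverse are known to adjust their speed [20], though we do not claim that they implement Eq. (8).

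*Comparing in Space and in Time.—* A large cell can compare concentrations across its body, and it has long been debated when this is better than comparing them in time [6,21]. In Eq. (3), the receptor position $\mathbf y$ and the remembered displacement $\mathbf c$ enter in the same way, so one formula covers both methods. With $D_\ell=\ell^2/\tau$, the best diffusivity is
$$D=\tfrac13\Big[D_0-D_\ell+\sqrt{D_0^2+D_0D_\ell+D_\ell^2}\,\Big].\tag{11}$$

Substituting this in Eq. (6) gives the exact optimum $\chi_{\max}$. It tends to $\chi_T$ for a small sensor, and is asymptotic to $\chi_S=\ell\sqrt{rD_0/2}$ for a large one. Maximizing the two terms of Eq. (6) separately shows that
$$\max(\chi_T^2,\chi_S^2)\le\chi_{\max}^2\le\chi_T^2+\chi_S^2 .$$
Combining the two methods therefore gains at most a factor $\sqrt2$.

For an absorbing sphere of radius $a$ in three dimensions, the surface flux [7] corresponds to $\ell^2=3a^2$. The two branches then cross at $a=4V\tau/(9\sqrt3)\approx0.26\,V\tau$. The crossover compares the size of the cell with its persistence length and does not depend on the concentration.

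*Swimming at Constant Speed.—* Many organisms have little control over their speed. Theorem 1 still applies to them, and two of its consequences remain sharp or nearly sharp (SI Sec. III).

**Proposition 3.** *Consider a point sensor and strategies with $|\mathbf u_t|\equiv V$.*

*(i) At any given $r$, the supremum of $\chi/D$ is $\sqrt{2r\tau}$.*

*(ii) As $r\tau\to\infty$, there are strategies with $\chi/\chi_T\to81\sqrt3/256\approx0.548$.*

The strategy in (ii) turns steadily in one direction and is deflected slightly in the other by each molecule. It resembles the curvature modulation used by sperm [22].

*Accumulating Near a Source.—* Consider a point sensor and a steady solution of Eq. (5) with zero flux and smooth, positive $D$ and $\rho$. Along a line of steepest ascent, $\mathrm d\ln(D\rho)=(\chi/D)\,\mathrm d\ln r$. Equation (6) gives $\chi/D\le\sqrt{2r\tau}$. Between two points on such a line with $r_1>r_0$, we therefore have
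$$\ln\frac{(D\rho)_1}{(D\rho)_0}\le\sqrt{8\tau}\,\big(\sqrt{r_1}-\sqrt{r_0}\big).\tag{12}$$
If the diffusivity is uniform, the steepest such profile is $\rho\propto e^{\sqrt{8r\tau}}$. By Theorem 2, the coefficients that produce it can be approached by taking $D\ll D_0$. Additional power speeds up accumulation but cannot sharpen the profile beyond this limit.

*Discussion.—* We have determined which large-scale dynamics a swimmer can produce from a given molecular flux and swimming power in shallow gradients. The information budget of Ref. [1] is replaced by quantities that can be measured without knowing how the cell processes its signals. Equation (6) can thus serve as a benchmark for organisms and synthetic swimmers with quite different mechanisms.

Our model neglects translational noise and the effect of swimming on the molecular flux. It assigns no cost to turning or computing. We have not found the exact optimum at constant speed, which for a point sensor and large $r\tau$ lies between $0.54\chi_T$ and $\chi_T$. Steep gradients, where the distribution of headings is far from uniform, also remain open.

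## End Matter

Here we prove Theorem 1. We set $\tau=1$ and write $\mathbf x_t=\epsilon\mathbf X_t$. Constants in $O(\cdot)$ may depend on $U$, $\mu$, and the bounds on $r$. They do not depend on $\epsilon$, $t$, or the strategy.

We have $|\mathbf c_t|\le U$. For each $t$, $\mathbf M_t$ is the final value of a martingale with bounded jumps and bounded predictable quadratic variation. Every moment of $\mathbf M_t$ is therefore bounded uniformly.

For a matrix $A$, let $\Pi(A)$ be the average of $QAQ^\top$ over $Q\in SO(d)$. Explicitly,
$$\Pi(\mathbf a\mathbf b^\top)=\tfrac13(\mathbf a\cdot\mathbf b)I\quad(d=3),\qquad
\Pi(\mathbf a\mathbf b^\top)=\tfrac12(\mathbf a\cdot\mathbf b)I+\tfrac12(\mathbf a\cdot J\mathbf b)J\quad(d=2).$$

**Lemma 4.** *Let $L=2\ln(1/\epsilon)$, with $\epsilon$ small, and let $\phi$ have bounded derivatives of orders one to three. For all $t\ge L$,*
$$\frac1\epsilon\,\mathbb E\big[\nabla\phi\cdot R_t\mathbf u_t\big]
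=\mathbb E\Big[\frac{\mathbf u_t\cdot\mathbf c_t}{d}\,\nabla^2\phi+\nabla\phi\cdot\Pi(\mathbf u_t\mathbf M_t^\top)\nabla\ln r\Big]+O(\epsilon L^3).\tag{13}$$
*All functions are evaluated at $\mathbf x_t$. The error is proportional to the bound on the derivatives of $\phi$.*

*Proof.* Put $t_0=t-L$. Let $r_0$, $\mathbf G$, $\mathbf p$, and $H$ be the values at $\mathbf x_{t_0}$ of $r$, $\nabla\ln r$, $\nabla\phi$, and the Hessian of $\phi$. Write $\boldsymbol\Delta_{t'}=\mathbf X_{t'}-\mathbf X_{t_0}$, so that $|\boldsymbol\Delta_{t'}|\le UL$ in the window $(t_0,t]$.

We first freeze the concentration. Let $\mathbb P^0$ agree with the true law $\mathbb P$ up to $t_0$, but give the arrivals the intensity $r_0\,\mu(\mathrm d\mathbf y)\mathrm dt'$ in the window. Let $\tilde N^0$ be $N$ minus this intensity. The likelihood ratio of $\mathbb P$ to $\mathbb P^0$ satisfies (SI Sec. I)
$$\mathcal L_{t'}=1+\int_{t_0}^{t'}\!\!\int\mathcal L_-\,h\,\mathrm d\tilde N^0,$$
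where
$$h(t',\mathbf y)=\frac{r(\epsilon[\mathbf X_{t'}+R_{t'}\mathbf y])}{r_0}-1
=\epsilon\,\mathbf G\cdot(\boldsymbol\Delta_{t'}+R_{t'}\mathbf y)+O(\epsilon^2L^2).$$

Since $h=O(\epsilon L)$, the martingale isometry and Grönwall's inequality give $\|\mathcal L_{t'}-1\|=O(\epsilon L^{3/2})$ in $L^2(\mathbb P^0)$. A second use of the isometry gives
$$\|\mathcal L_t-1-\epsilon\Sigma\|=O(\epsilon^2L^3),\qquad
\Sigma=\int_{t_0}^t\!\!\int\mathbf G\cdot(\boldsymbol\Delta_{t'}+R_{t'}\mathbf y)\,\mathrm d\tilde N^0 .$$
Also, $\nabla\phi(\mathbf x_t)=\mathbf p+\epsilon H\boldsymbol\Delta_t+O(\epsilon^2L^2)$. Multiplying these expansions,
$$\mathbb E[\nabla\phi\cdot R_t\mathbf u_t]
=\mathbb E^0\big[\mathbf p\cdot R_t\mathbf u_t+\epsilon\,R_t\mathbf u_t\cdot H\boldsymbol\Delta_t+\epsilon\,(\mathbf p\cdot R_t\mathbf u_t)\,\Sigma\big]+O(\epsilon^2L^3).\tag{14}$$

We next average over the rotation. Let $\mathcal G$ be generated by the seed, the history up to $t_0$, and the arrivals in the window. All velocities up to time $t$ are $\mathcal G$-measurable. Under $\mathbb P^0$, the increments of $R$ in the window are independent of $\mathcal G$. In particular, $\mathbb E^0[R_t|\mathcal G]=e^{-L}R_{t_0}$, so the first term in Eq. (14) is $O(\epsilon^2)$.

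Under conjugation by rotational diffusion, the part $A-\Pi(A)$ of a matrix relaxes at a rate of at least $1$. For $d=3$ the rates are $1$ for antisymmetric matrices and $3$ for traceless symmetric ones. For $d=2$ the only nonzero rate is $4$. Hence, for $\mathcal G$-measurable vectors $\mathbf a,\mathbf b$ and $t_0\le t'\le t$,
$$\begin{aligned}
\mathbb E^0\big[(R_t\mathbf a)(R_{t'}\mathbf b)^\top\big|\mathcal G\big]
&=e^{-(t-t')}\,\mathbb E^0\big[R_{t'}\mathbf a\mathbf b^\top R_{t'}^\top\big|\mathcal G\big]\\
&=e^{-(t-t')}\,\Pi(\mathbf a\mathbf b^\top)+O(|\mathbf a||\mathbf b|e^{-L}).
\end{aligned}\tag{15}$$

Define $\bar{\mathbf c}$ and $\bar{\mathbf M}$ as in Eq. (3), but with the integrals starting at $t_0$, and with $\bar{\mathbf c}$ and $\tilde N^0$ in place of $\mathbf c$ and $\tilde N$. Insert $\boldsymbol\Delta_{t'}=\int_{t_0}^{t'}R_{t''}\mathbf u_{t''}\,\mathrm dt''$ in the last two terms of Eq. (14), and apply Eq. (15). This may be done inside the integral against $\tilde N^0$, which is a $\mathcal G$-measurable signed measure with mean total variation $O(L)$. Since $H$ is symmetric, we obtain
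$$\frac1\epsilon\,\mathbb E[\nabla\phi\cdot R_t\mathbf u_t]
=\mathbb E^0\Big[\frac{\mathbf u_t\cdot\bar{\mathbf c}_t}{d}\operatorname{tr}H+\mathbf p\cdot\Pi(\mathbf u_t\bar{\mathbf M}_t^\top)\,\mathbf G\Big]+O(\epsilon L^3).\tag{16}$$

It remains to undo the freezing. The bracket in Eq. (16) is bounded in $L^2(\mathbb P^0)$, so replacing $\mathbb E^0$ by $\mathbb E$ costs $O(\epsilon L^{3/2})$. Directly from the definitions,
$$\begin{aligned}
\mathbf c_t&=\bar{\mathbf c}_t+e^{-(t-t_0)}\mathbf c_{t_0},\\
\mathbf M_t&=\bar{\mathbf M}_t+e^{-(t-t_0)}\big[\mathbf M_{t_0}+\mathbf c_{t_0}\tilde N^0\big((t_0,t]\times\mathbb R^d\big)\big]+O(\epsilon L),
\end{aligned}\tag{17}$$
where the last term comes from the difference between the two intensities. Removing the bars therefore costs $O(\epsilon L)$ in mean. So does evaluating $\mathbf p$, $H$, and $\mathbf G$ at $\mathbf x_t$. This proves Eq. (13). ∎

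We now pass to the limit. Let $\rho^\epsilon_s$ be the law of $\mathbf x_{s/\epsilon^2}$. The left side of Eq. (13) equals $\partial_s\int\phi\,\mathrm d\rho_s^\epsilon$, and the right side is uniformly bounded. During the initial time $L$, the position $\mathbf x$ moves by at most $\epsilon UL\to0$.

The maps $s\mapsto\int\phi\,\mathrm d\rho^\epsilon_s$ are thus asymptotically equicontinuous. Applying the same estimate to cutoffs $\phi(\mathbf x/K)$, with $K$ large, gives tightness on bounded time intervals. Along a subsequence, $\rho_s^\epsilon\to\rho_s$ for every $s$.

Let $A_t$ be any quadratic expression in $\mathbf u_t$, $\mathbf c_t$, and $\mathbf M_t$. Its second moment is uniformly bounded. For continuous $\psi$ with compact support and $s$ in a bounded interval, Cauchy–Schwarz gives
$$\Big|\int\mathrm ds\;\mathbb E\big[\psi(s,\mathbf x_{s/\epsilon^2})A_{s/\epsilon^2}\big]\Big|\le C\,\|\psi\|_{L^2(\rho^\epsilon\mathrm ds)} .$$
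Along a further subsequence these functionals converge. By the Riesz representation theorem, the limit is $\iint\psi\,\langle A\rangle\,\mathrm d\rho_s\,\mathrm ds$ for a function $\langle A\rangle(s,\mathbf x)$. This defines the angle brackets.

Integrating Eq. (13) over $s$ and taking the limit gives the weak form of Eq. (5). In two dimensions it includes the transverse drift, with $\chi_\perp=\langle\mathbf u\cdot J\mathbf M\rangle/2$.

Finally, we derive the balance laws. Up to martingale terms,
$$\begin{aligned}
\mathrm d|\mathbf c|^2&=\big(2\,\mathbf u\cdot\mathbf c-2|\mathbf c|^2\big)\,\mathrm dt,\\
\mathrm d(\mathbf c\cdot\mathbf M)&=\big(\mathbf u\cdot\mathbf M-2\,\mathbf c\cdot\mathbf M\big)\,\mathrm dt,\\
\mathrm d|\mathbf M|^2&=\big(-2|\mathbf M|^2+r(\mathbf x)\,[\,|\mathbf c|^2+d\ell^2\,]+O(\epsilon)\big)\,\mathrm dt .
\end{aligned}\tag{18}$$
The last line uses $\int\mathbf y\,\mathrm d\mu=0$.

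Multiply each line by a smooth $\psi(\epsilon^2t,\mathbf x_t)$ with compact support in $s>0$, take expectations, and integrate by parts in $t$. The time derivative of this factor is $O(\epsilon)$. Each drift in Eq. (18) therefore has zero local average, which gives
$$\langle|\mathbf c|^2\rangle=dD,\qquad
\langle\mathbf c\cdot\mathbf M\rangle=\frac{d\chi}{2},\qquad
\langle|\mathbf M|^2\rangle=\frac{dr}{2}(D+\ell^2).$$

The Gram matrix of the three vectors $\mathbf c$, $\mathbf u-\mathbf c$, and $\mathbf M$ is then
$$d\begin{pmatrix}D&0&\chi/2\\[2pt]0&D_0-D&\chi/2\\[2pt]\chi/2&\chi/2&r(D+\ell^2)/2\end{pmatrix}.\tag{19}$$
Local averages of squares are nonnegative, so this matrix is positive semidefinite almost everywhere. Its diagonal gives $0\le D\le D_0$. If $D_0=0$, the first diagonal entry vanishes and hence $\chi=0$. Its determinant gives
$$\chi^2D_0\le2rD(D_0-D)(D+\ell^2),$$
which is Eq. (6) once $\tau$ is restored. ∎

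## Supplementary Information

We keep $\tau=1$ throughout.

### I. Construction of the Process

Start from a reference law under which $N$ is Poisson with intensity $\mu(\mathrm d\mathbf y)\mathrm dt$. Take $N$, the rotational increments, the seed, and the initial state to be independent. A strategy and Eq. (1) then define $\mathbf u$ and $\mathbf X$ path by path.

We use the standard change of intensity for marked point processes [23]. Suppose that $N$ has bounded intensity $\nu$ and that $h>-1$ is bounded and predictable. Then the solution of
$$\mathrm d\mathcal L=\mathcal L_-\int h\,(\mathrm dN-\mathrm d\nu),\qquad \mathcal L_0=1,$$
is a positive martingale. Under the law reweighted by $\mathcal L$, the intensity of $N$ is $(1+h)\nu$. The rotation remains a Brownian motion, because it is continuous and $\mathcal L$ is purely discontinuous.

This constructs $\mathbb P$ and $\mathbb P^0$, and gives the likelihood ratio used in Lemma 4.

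### II. Details for the Optimal Protocol

Here we prove Theorem 2.

**A. Cycles.** A *cycle* is a bounded strategy on a time interval of length $T$ that uses a fresh seed and ignores earlier arrivals. We always symmetrize it as follows. Draw $Q$ uniformly from $O(d)$, read each receptor label $\mathbf y$ as $Q^\top\mathbf y$, and replace the output $\mathbf u$ by $Q\mathbf u$.

In a uniform medium with arrival rate $r$, define
$$\Theta(r)=\frac1T\int_0^T\mathbb E_r\Big(\frac{\mathbf u\cdot\bar{\mathbf M}}{d},\ \frac{\mathbf u\cdot\bar{\mathbf c}}{d},\ |\mathbf u|^2\Big)\,\mathrm dt ,\tag{S1}$$
where the barred quantities start from zero at the beginning of the cycle. Symmetrization does not change $\Theta$. The function $\Theta$ is continuous in $r$, because the Poisson likelihood on $[0,T]$ is continuous in $L^2$ and $\bar{\mathbf M}$ depends linearly on the subtracted intensity.

In a uniform medium, the labels $Q^\top\mathbf y$ are independent of $Q$. Given the arrival times and the history before the cycle, both $\mathbf u_t$ and (for $d=2$) $\mathbf u_t\cdot J\bar{\mathbf M}_t$ therefore have mean zero. By Eq. (17), that history does not contribute to the mean of $\mathbf u\cdot\mathbf c$, $\mathbf u\cdot\mathbf M$, or $\mathbf u\cdot J\mathbf M$. This has two consequences.

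First, concatenating cycles averages their values of $\Theta$, weighted by duration. This remains true in expectation if later cycles are selected using earlier observations.

Second, repeating one cycle in a landscape gives
$$(\chi,D,V^2)=\Theta\big(r(\mathbf x)\big),\qquad\chi_\perp=0 .\tag{S2}$$
To see this, freeze the concentration at the start of each cycle, as in Lemma 4 but with a window of fixed length $T$. The change of law, the change of position $\mathbf x$, and the remainder in Eq. (17) are all $O(\epsilon)$. The conditional average over the frozen cycle is $\Theta$ evaluated at its starting point. Summing over cycles gives Eq. (S2).

It is therefore enough to find one cycle whose $\Theta$ is uniformly close to the target on $[r_-,r_+]$.

**B. A known arrival rate.** Fix $r$, and first take a target with $0<D<D_0$ and equality in Eq. (6). Either sign of $\chi$ is allowed. Put
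$$\lambda=\frac{D_0}{D}-1,\qquad\beta=\frac{2(D_0-D)}{\chi}.$$
The swimmer keeps two internal vectors and sets
$$\begin{gathered}
\mathbf u=(1-\lambda)\hat{\mathbf c}+\beta\hat{\mathbf M},\qquad
\dot{\hat{\mathbf c}}=\mathbf u-\hat{\mathbf c},\\
\mathrm d\hat{\mathbf M}=-\hat{\mathbf M}\,\mathrm dt+\int(\hat{\mathbf c}+\mathbf y)\,\big[N(\mathrm dt,\mathrm d\mathbf y)-r\,\mu(\mathrm d\mathbf y)\mathrm dt\big].
\end{gathered}\tag{S3}$$
Left limits are used in $\mathbf u$, so it depends only on earlier arrivals.

The moments $C=\mathbb E|\hat{\mathbf c}|^2$, $K=\mathbb E\,\hat{\mathbf c}\cdot\hat{\mathbf M}$, and $S=\mathbb E|\hat{\mathbf M}|^2$ satisfy
$$\dot C=2(\beta K-\lambda C),\qquad
\dot K=\beta S-(1+\lambda)K,\qquad
\dot S=r(C+d\ell^2)-2S .$$
These equations have the stationary solution
$$C=dD,\qquad K=\frac{d\chi}{2},\qquad S=\frac{dr}{2}(D+\ell^2).$$
Indeed, $\dot C=0$ and $\dot S=0$ follow by substitution, and $\dot K=0$ is the equality in Eq. (6).

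Since $K^2\le CS$, we can choose bounded initial vectors with exactly these moments. They may be taken to be random multiples of a single axis. At all later times,
$$\begin{aligned}
\mathbb E\,\mathbf u\cdot\hat{\mathbf M}&=(1-\lambda)K+\beta S=d\chi,\\
\mathbb E\,\mathbf u\cdot\hat{\mathbf c}&=(1-\lambda)C+\beta K=dD,\\
\mathbb E|\mathbf u|^2&=(1-\lambda)\,dD+\beta\,d\chi=dD_0 .
\end{aligned}$$

The quantities in Eq. (S1) differ from the internal vectors only by decaying terms:
$$\bar{\mathbf c}_t=\hat{\mathbf c}_t-e^{-t}\hat{\mathbf c}_0,\qquad
\bar{\mathbf M}_t=\hat{\mathbf M}_t-e^{-t}\big[\hat{\mathbf M}_0+\hat{\mathbf c}_0(N_t-rt)\big].$$
Here $N_t$ is the total count. The averages (S1) are therefore within $O(1/T)$ of the target.

Fix a large integer $T$, and make the swimmer stop for the rest of the cycle as soon as $|\mathbf u|$ would exceed $U$. Paths of Eq. (S3) are almost surely bounded on $[0,T]$. By dominated convergence, the stopped velocity tends to $\mathbf u$ in $L^2(\mathrm dt\,\mathrm d\mathbb P)$ as $U\to\infty$. Both $\bar{\mathbf c}$ and $\bar{\mathbf M}$ depend continuously on $\mathbf u$ in this norm, so the averages (S1) converge. A finite cap thus gives any prescribed accuracy.

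A target with strict inequality in Eq. (6) is obtained by choosing at random between the two boundary protocols with opposite signs of $\chi$. Targets with $D=0$ or $D=D_0$ are limits of those already treated.

**C. An unknown arrival rate.** For each $r\in[r_-,r_+]$, choose a cycle that is accurate to $\delta/4$ at that rate. By continuity of $\Theta$ and of the target, it is accurate to $\delta/2$ on a neighborhood. Finitely many such neighborhoods cover the interval. After repeating the corresponding cycles, we may assume that they have a common length.

Now build a longer cycle. The swimmer rests for a time $T_0$ and estimates $r$ from its count. It selects a neighborhood that contains the estimate with a fixed margin, which is possible by the Lebesgue number lemma. It then repeats the corresponding cycle for a time $T_1$.

By Chebyshev's inequality, the probability that this neighborhood misses the true rate tends to zero uniformly as $T_0\to\infty$. The finitely many functions $\Theta$ are bounded. Choosing $T_0$ large and then $T_1\gg T_0$ makes the longer cycle accurate to $\delta$ on all of $[r_-,r_+]$. Equation (S2) completes the proof. ∎

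### III. Details for Constant-Speed Swimming

Here we prove Proposition 3, taking $\ell=0$. By Eq. (S2), it is enough to construct cycles with the stated $\Theta(r)$.

**A. The ratio $\chi/D$.** The upper bound follows from Eq. (6). For the converse, take a boundary target with $D/D_0$ small, so that $\chi/D$ is close to $\sqrt{2r}$. Section II gives a cycle with nearly this ratio and some cap $U$.

Multiply its velocity by $V/U$. For a point sensor, both $\bar{\mathbf c}$ and $\bar{\mathbf M}$ are linear in $\mathbf u$. The ratio is therefore unchanged, and the speed is now at most $V$.

Choose a predictable vector $\mathbf w_t\perp\mathbf u_t$ with $|\mathbf w_t|^2=V^2-|\mathbf u_t|^2$. Let $\sigma$ be a periodic square wave with values $\pm1$ and mean zero. The velocity $\mathbf u_t+\sigma(kt)\mathbf w_t$ has constant speed $V$.

As $k\to\infty$, the Riemann–Lebesgue lemma shows that this velocity converges weakly to $\mathbf u$ in $L^2(\mathrm dt\,\mathrm d\mathbb P)$, and that $\bar{\mathbf c}$ converges strongly. By the martingale isometry, $\bar{\mathbf M}$ also converges strongly. The first two entries of Eq. (S1) therefore converge to their original values, which proves (i).

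**B. A circling strategy.** Identify a plane in the body frame with $\mathbb C$, and set
$$u=Ve^{i\vartheta},\qquad\mathrm d\vartheta=\omega\,\mathrm dt+\alpha\,\mathrm dN_t .$$
Let $a=\mathbb E[u^*\bar c]$ and $b=\mathbb E[u^*\bar M]$, where the star denotes complex conjugation. At an arrival, $u$ is multiplied by $e^{i\alpha}$ and $\bar M$ increases by $\bar c$. Hence
$$\dot a=V^2-Aa,\qquad
\dot b=r(e^{-i\alpha}-1)\,a-Ab,\qquad
A=1+i\omega+r(1-e^{-i\alpha}).$$

Since $\operatorname{Re}A\ge1$, both moments relax exponentially. For long cycles,
$$\chi\to\frac{\operatorname{Re}b}{d}=D_0\operatorname{Re}\frac{r(e^{-i\alpha}-1)}{A^2}.$$

Choose $\alpha=\sqrt{2/(3r)}$ and $\omega=-r\sin\alpha-4/(3\sqrt3)$. As $r\to\infty$,
$$A^2\to\frac{64}{27}\,e^{-i\pi/3},\qquad r(e^{-i\alpha}-1)=-i\sqrt{2r/3}+O(1).$$
It follows that $\chi/(\sqrt r\,D_0)\to27\sqrt2/128$. Dividing by the constant $\sqrt{8/27}$ in Eq. (9) gives $81\sqrt3/256$, which proves (ii). ∎
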